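\documentclass[11pt,reqno,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\len}{len}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A pruned direct type tree for the asymmetric\\ traveling salesman problem cannot quickly solve\\ a fixed five-city subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bondarenko's direct type algorithms for the asymmetric traveling salesman problem on $n$ cities. Their decision trees are taken pruned: only branches reached by inputs without ties are counted. Let $\omega_n$ be the clique number of the graph of the traveling salesman polytope, which is known to be superpolynomial. We prove that a direct type algorithm needs $\omega_n/n^{O(1)}$ linear comparisons in the worst case merely to find a shortest path with given ends through five fixed cities. The same holds for reducing the rows and columns of the length matrix, and for solving the assignment or the subtour relaxation. An algorithm that does one of these things in polynomially many comparisons, such as the Bellman--Held--Karp algorithm, violates the direct type inequality by the largest possible amount, up to a polynomial factor.
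\end{abstract}

\section{Introduction}

Clique numbers of polytope graphs have been estimated for many problems of combinatorial optimization; see, for example,~\cite{BN16,BN18,Nik22}. The interest in them comes from a theorem of Bondarenko~\cite{Bon83,Bon93}: the clique number minus one is a lower bound for the worst-case number of comparisons of any direct type algorithm. An algorithm is of direct type if, for each comparison and each clique of feasible solutions, one of the two outcomes discards at most one member of the clique. For the asymmetric traveling salesman problem on $n$ cities the clique number $\omega_n$ is at least $2^{\Omega(\sqrt n)}$ (\cite{Bon83}, see also~\cite[Table~2]{Nik22}).

Both the dynamic programming algorithm of Bellman, Held and Karp~\cite{Bel62,HK62} and the branch and bound algorithm of Little, Murty, Sweeney and Karel~\cite{LMSK63} have been counted among the direct type algorithms (see~\cite{BM08} and~\cite[Section~2.1]{MakLP}). Maksimenko showed that the Kuhn--Munkres algorithm for the assignment problem lies outside the class~\cite{Mak14}, and later that the algorithm of Little et al.\ does too~\cite{Mak20}. For $n=5$ he found a comparison and a clique of four tours such that each outcome discards two of them. It is natural to ask how far the number two can be raised. One may also ask whether the failure can be repaired by reordering the comparisons, by adding new ones, or by passing to a better relaxation.

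We show that two can be replaced by $\omega_n/n^{O(1)}$, whereas more than $\omega_n/2$ is impossible. This holds for \emph{every} algorithm, with arbitrary linear comparisons, that solves within polynomially many comparisons one of three auxiliary problems: a subproblem on five cities fixed in advance, a relaxation with any prescribed family of subtour constraints, or the reduction of the matrix. In particular, a direct type algorithm has to spend on five cities, up to a polynomial factor, as much as Bondarenko's bound charges for the whole problem. All our statements concern pruned trees. As in~\cite[Section~4]{Mak20}, we disregard leaves that no input reaches. We also disregard leaves reached only through ties, which amounts to breaking ties by a lexicographic perturbation of the input.

Section~\ref{sec:aux} describes the auxiliary problems and some algorithms that solve them. Section~\ref{sec:direct} recalls the two definitions used in the theory, of direct type and of ``direct type''. The lower bound is proved in Section~\ref{sec:main}. In Section~\ref{sec:quoted} we show that for $n\ge7$ the pruned tree of the Bellman--Held--Karp algorithm is not of ``direct type'' either.

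\section{Three auxiliary problems}
\label{sec:aux}

Let $A$ be the arc set of the complete digraph on $n$ cities. An \emph{input} is a vector $C=(c_{ij})\in\R^A$ of arc lengths, also viewed as a matrix without a diagonal. Paths and \emph{tours} (Hamiltonian circuits) are identified with their characteristic vectors, so that $\len P=\langle P,C\rangle$. The set of all tours is denoted by $X$.

We consider the following problems.
\begin{itemize}
\item[(I)] \emph{Five cities.} Five distinct cities $s,a,b,c,t$ are fixed independently of the input. Find a shortest path from $s$ to $t$ with vertex set $\{s,a,b,c,t\}$.

\item[(II)] \emph{Relaxation.} A family $\mathcal S$ of nonempty proper sets of cities is fixed. Find a point $\bm y\ge0$ that minimizes $\langle\bm y,C\rangle$ subject to
\begin{equation}
\label{eq:LP}
\sum_j y_{ij}=\sum_j y_{ji}=1\quad\text{for all } i,
\qquad
\sum_{i\in S,\ j\notin S}y_{ij}\ge1\quad\text{for all } S\in\mathcal S.
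\end{equation}
The empty family gives the assignment problem, and the family of all such sets gives the subtour relaxation.

\item[(III)] \emph{Reduction.} Mark a smallest entry in each row of $C$ and subtract it from that row. Then mark a smallest entry in each column of the resulting matrix. The answer is the list of marked positions.
\end{itemize}
In each case the inputs for which a given answer is correct form a closed cone.

The algorithm of Little et al.\ opens by solving (III) with at most $2n^2$ comparisons. Branch and bound methods based on the assignment or subtour bound solve (II) at the root. Exhaustive search in lexicographic order solves (I) with five comparisons, since its first six tours differ only in the order of the last three cities.

The Bellman--Held--Karp algorithm computes, for each \emph{state} $(S,v)$, the length $f(S,v)$ of a shortest path from city $1$ to $v$ with vertex set $S$:
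\[
f(S,v)=\min_{u\in S\setminus\{1,v\}}\bigl(f(S\setminus\{v\},u)+c_{uv}\bigr),\qquad |S|\ge3 .
\]
We let the states be evaluated one at a time, in any order that is compatible with the recursion and does not depend on the input. Each minimum is found by scanning the candidates in a fixed order. A state with $|S|=4$ takes one comparison, and smaller states take none. The first state with $|S|=5$ is preceded only by smaller states and takes two comparisons. Thus this algorithm solves (I) with at most $n^3$ comparisons.

\section{Direct type algorithms}
\label{sec:direct}

The definitions below are Bondarenko's~\cite{Bon93}; we take them from~\cite{Mak20}.

For $\bm x\in X$, let $K(\bm x)$ be the cone of inputs for which $\bm x$ is optimal, and let $K^\circ(\bm x)$ be the open cone of inputs for which it is the only optimal tour. Two tours $\bm x\ne\bm y$ are \emph{adjacent} if some input has exactly these two optimal tours. Equivalently, no other tour occurs with positive weight in a convex combination of tours equal to $(\bm x+\bm y)/2$. A \emph{clique} is a set of pairwise adjacent tours, and $\omega_n$ is the largest size of a clique. All $24$ tours on five cities are pairwise adjacent~\cite{PR74}, so $\omega_5=24$.

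\begin{lemma}
\label{lem:omega}
For $n\ge4$ we have $\omega_{n-1}\le\omega_n\le(n-1)\,\omega_{n-1}$.
\end{lemma}
\begin{proof}
The tours through a given arc are the vertices of a face of the convex hull of $X$. Contracting the arc identifies this face affinely with the polytope for $n-1$ cities. So the largest clique of tours through a given arc has size $\omega_{n-1}$. Every tour uses one of the $n-1$ arcs leaving city~$1$.
\end{proof}

A \emph{linear decision tree} is a finite rooted binary tree. Each internal node carries a nonzero vector $B\in\R^A$, the two arcs $d$ leaving it carry the signs $\sgn d=\pm1$, and each leaf carries a tour. If the chain from the root to a node $\nu$ is $B_1d_1\dots B_kd_k$, we say that $\nu$ has \emph{depth} $k$ and put
\[
Q_\nu=\{C \mid \langle B_i,C\rangle\sgn d_i>0,\ i=1,\dots,k\}.
\]
The tour at a leaf $\nu$ must be optimal for all $C\in Q_\nu$.

Throughout the paper trees are \emph{pruned}: the nodes with $Q_\nu=\varnothing$ are deleted, so a comparison may be left with one outcome. Some convention of this kind is needed. If unreachable leaves were counted, any tree could be given direct type by repeating the last comparison at each leaf and attaching the formal tree of exhaustive search to the impossible outcome. We make no claim about the variant in which leaves reached only through ties are kept.

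Let $X_\nu$ be the set of tours at the leaves of the subtree rooted at $\nu$. Then
\begin{equation}
\label{eq:live}
X_\nu=\{\bm x\in X\mid Q_\nu\cap K^\circ(\bm x)\ne\varnothing\}.
\end{equation}
Indeed, every nonempty open set of inputs contains an input that produces no tie in the tree and gives different lengths to all tours. Applying this to $Q_\nu\cap K^\circ(\bm x)$ gives one inclusion, and applying it to the cone of a leaf gives the other.

For an internal node $\nu$, let $X_\nu^+$ and $X_\nu^-$ be the corresponding sets for its two branches; a deleted branch gives the empty set. The two outcomes \emph{discard} the sets $R_\nu^+=X_\nu\setminus X_\nu^+$ and $R_\nu^-=X_\nu\setminus X_\nu^-$. We call
\[
\max_{Y\text{ a clique}}\ \min\{|R_\nu^+\cap Y|,\ |R_\nu^-\cap Y|\}
\]
the \emph{defect} of $\nu$. Since $R_\nu^+$ and $R_\nu^-$ are disjoint, the defect never exceeds $\omega_n/2$.

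\begin{definition}[{\cite[Definition~1.4.2]{Bon93}}]
A tree is of \emph{direct type} if all its internal nodes have defect at most $1$.
\end{definition}

The example in~\cite{Mak20} is a node of defect at least $2$.

\begin{definition}[{\cite[Definition~1.4.4]{Bon93}}]
\label{def:quoted}
Say that an arc $d$ leaving a node with vector $B$ \emph{excludes} a tour $\bm y$ if no $C\in K(\bm y)$ satisfies $\langle B,C\rangle\sgn d>0$. A tree is of \emph{``direct type''} if the following holds for every chain $B_1d_1\dots B_kd_k$ from the root to a leaf, where $\bm x$ is the tour at that leaf.
\begin{itemize}
\item[(*)] Every tour adjacent to $\bm x$ is excluded by some $d_i$.
\item[(**)] If $d_i$ excludes a tour adjacent to $\bm x$, and $K(\bm x)\cap\{C\mid\langle B_i,C\rangle\sgn d_i\le0\}$ has interior points, then the other branch at the node $B_i$ also has a leaf carrying $\bm x$.
\end{itemize}
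\end{definition}

Finally, we say that a tree \emph{solves an auxiliary problem in $h$ comparisons} if for every node $\nu$ of depth $h$ there is an answer that is correct for all $C\in Q_\nu$. This says nothing about which comparisons are made, or about what the algorithm does afterwards.

\section{Direct type trees do not solve the auxiliary problems quickly}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $n\ge18$ and $h\ge1$. Suppose that a pruned linear decision tree for the asymmetric traveling salesman problem on $n$ cities solves problem \textup{(I)}, \textup{(II)} or \textup{(III)} in $h$ comparisons. Put $q=5$, $13$ or $12$, respectively. Then some node of depth less than $h$ has defect at least
\[
\frac{\omega_n}{16\,n^{q+2}\,h}.
\]
In particular, if the tree is of direct type, then $h\ge\omega_n/(16\,n^{q+2})$.
\end{theorem}

The plan is to find a clique made of three or four large parts, such that each answer to the auxiliary problem rules out a whole part. The next lemma shows that this suffices, and that only the answers correct for one chosen input matter. It adapts the argument behind Bondarenko's bound, in which one follows the outcome that keeps more of a clique.

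We say that an answer \emph{rules out} a tour $\bm y$ if it is correct for no input in $K^\circ(\bm y)$. This is the case whenever some other tour is at most as long as $\bm y$ for all inputs for which the answer is correct.

\begin{lemma}
\label{lem:walk}
Let a clique $Y$ be the union of $r\ge2$ disjoint parts $Y_1,\dots,Y_r$, each of size at least $N>0$. Let $C^0$ be an input such that
\begin{itemize}
\item[\textup{(a)}] all tours of $Y$ are optimal for $C^0$;
\item[\textup{(b)}] each answer that is correct for $C^0$ rules out all tours of some part $Y_p$.
\end{itemize}
If a pruned tree solves the auxiliary problem in $h\ge1$ comparisons, then some node of depth less than $h$ has defect at least $N/h$.
\end{lemma}
\begin{proof}
Suppose that all these defects are less than $N/h$. We take $h$ steps down from the root, where $X_\nu=X$. Every step will use an arc $d$ with $\langle B,C^0\rangle\sgn d\ge0$ and will discard fewer than $N/h$ tours of $Y$. Hence at each node $\nu$ of the walk the set $X_\nu$ meets every part. In particular, $\nu$ is not a leaf and has not been deleted. Moreover,
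\begin{equation}
\label{eq:shift}
C+\lambda C^0\in Q_\nu\qquad\text{for all } C\in Q_\nu,\ \lambda\ge0 .
\end{equation}

Let $B$ be the vector at the current node $\nu$. If $\langle B,C^0\rangle=0$, both arcs are allowed. We take one that discards fewer than $N/h$ tours of $Y$.

If $\langle B,C^0\rangle\ne0$, we take the arc with the sign of this number. It discards no tour of $Y$. Indeed, let $\bm y\in Y\cap X_\nu$, and use~\eqref{eq:live} to choose $C\in Q_\nu\cap K^\circ(\bm y)$. By (a) and~\eqref{eq:shift}, the input $C+\lambda C^0$ stays in $Q_\nu\cap K^\circ(\bm y)$ for all $\lambda\ge0$. For large $\lambda$ it follows the chosen arc.

At the last node $\nu$ some answer is correct on all of $Q_\nu$. By~\eqref{eq:shift}, the closure of the cone $Q_\nu$ contains $C^0$, so this answer is correct for $C^0$ as well. By (b) and~\eqref{eq:live}, some part is disjoint from $X_\nu$, a contradiction.
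\end{proof}

The next lemma reduces the construction of such a clique to the choice of one small tour for each part.

\begin{lemma}
\label{lem:blow}
Split the $n$ cities into a set $U$ of size $q$ and a set $W$ of size $m\ge5$, and let $w$ be an additional symbol. Let $\bm x_1,\dots,\bm x_r$, where $r\le4$, be pairwise adjacent tours on $U\cup\{w\}$. Suppose that the predecessors of $w$ in these tours are distinct, and that so are its successors. Then there is a clique $Y_1\cup\dots\cup Y_r\subseteq X$ such that
\[
|Y_p|\ge\frac{\omega_n}{16\,n^{q+2}}
\]
and each tour of $Y_p$ is obtained from $\bm x_p$ by replacing $w$ with a Hamiltonian path of $W$.
\end{lemma}
\begin{proof}
First, every set $Z$ of at least two tours on $W$ has an arc that lies in at least $|Z|/(2m^2)$ and at most $|Z|/2$ of them. Call an arc frequent if it lies in more than half of the tours of $Z$. At most one frequent arc leaves each city, so at most one tour consists of frequent arcs only. Thus at least $|Z|/2$ tours contain an arc that is not frequent, and there are fewer than $m^2$ arcs.

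Start with a clique of $\omega_m\ge24$ tours on $W$. For $p=1,\dots,r$, choose such an arc $e_p$ for the tours still remaining, let $Z_p$ be the set of remaining tours that contain $e_p$, and remove $Z_p$. At least $\omega_m/8$ tours remain before each step. By Lemma~\ref{lem:omega},
\[
|Z_p|\ge\frac{\omega_m}{16\,m^2}\ge\frac{\omega_n}{16\,n^{q+2}} .
\]
If $p<p'$, no tour of $Z_{p'}$ contains $e_p$. Let $Y_p$ consist of the tours obtained from $\bm x_p$ by replacing $w$ with the path $\bm z-e_p$, for $\bm z\in Z_p$.

Take two distinct tours $\bm y\in Y_p$ and $\bm y'\in Y_{p'}$, where $p\le p'$, built from $\bm z$ and $\bm z'$. Suppose that
\[
\tfrac12(\bm y+\bm y')=\sum_k\lambda_k\bm t_k,\qquad \lambda_k>0,\quad \sum_k\lambda_k=1,\quad \bm t_k\in X .
\]
Each $\bm t_k$ uses only arcs of $\bm y$ and $\bm y'$. Every tour enters $W$ at least once, while $\bm y$ and $\bm y'$ enter it exactly once. Hence so does each $\bm t_k$. Contracting $W$ to $w$ is a linear map, and it turns $\bm t_k$ into a tour on $U\cup\{w\}$. Since $\bm x_p$ and $\bm x_{p'}$ are equal or adjacent, this tour is one of them. If $p<p'$, each of the two cases has total weight $1/2$.

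Suppose that $\bm t_k$ contracts to $\bm x_p$. Then it enters and leaves $W$ by the same arcs as $\bm y$. For $p<p'$ this follows from the assumption on predecessors and successors, and for $p=p'$ these arcs are common to $\bm y$ and $\bm y'$. So $e_p$ closes the path of $\bm t_k$ in $W$ to a tour $\bm z_k$ on $W$. If $\bm t_k$ contracts to $\bm x_{p'}$, define $\bm z_k$ in the same way with $e_{p'}$. Then $\sum_k\lambda_k\bm z_k=(\bm z+\bm z')/2$, and therefore each $\bm z_k$ is $\bm z$ or $\bm z'$.

If $p=p'$, this already gives $\bm t_k\in\{\bm y,\bm y'\}$. Let $p<p'$. When $\bm t_k$ contracts to $\bm x_p$, the tour $\bm z_k$ contains $e_p$, so $\bm z_k=\bm z$ and $\bm t_k=\bm y$. These terms have total weight $1/2$. The remaining terms then average to $\bm y'$, so they all equal $\bm y'$. Thus $\bm y$ and $\bm y'$ are adjacent.
\end{proof}

To prove Theorem~\ref{thm:main} it remains to give, for each auxiliary problem, tours $\bm x_p$ for Lemma~\ref{lem:blow} and an input $C^0$ for Lemma~\ref{lem:walk}.

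\subsection{Five cities}
\label{sec:five}

Put $D=\{s,a,b,c,t\}$ and consider the paths
\[
P_1=s\,a\,b\,c\,t,\qquad P_2=s\,b\,c\,a\,t,\qquad P_3=s\,c\,a\,b\,t,
\]
with indices taken modulo $3$. Let $\Theta$ be the set of their nine arcs. It contains no other path from $s$ to $t$ with vertex set $D$. The paths $P_p$ and $P_{p+1}$ share exactly one arc. Inserting $w$ into this arc of $P_{p+1}$, we get
\[
P'_1=s\,b\,w\,c\,a\,t,\qquad P'_2=s\,c\,w\,a\,b\,t,\qquad P'_3=s\,a\,w\,b\,c\,t .
\]
Let $U=D$, and let $\bm x_p$ be $P'_p$ closed by the arc $(t,s)$. The predecessors of $w$ are $b,c,a$, and its successors are $c,a,b$.

The union of $P'_1$ and $P'_3$ contains no third path from $s$ to $t$ through $a,b,c,w$. Indeed, the only other possible beginnings are $s\,a\,w\,c$, which cannot reach $b$, and $s\,b\,c\,a\,w$, which cannot continue to $t$. So $\bm x_1$ and $\bm x_3$ are adjacent. The other two pairs follow by permuting $a,b,c$ cyclically. Lemma~\ref{lem:blow} gives a clique $Y=Y_1\cup Y_2\cup Y_3$.

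For $\bm y\in Y_p$, the vector $\bm y+P_p-P_{p+1}$ is again a tour: it follows $P_p$, with the same detour through $W$ in place of the shared arc. Consequently,
\begin{equation}
\label{eq:beat}
\len P_p\le\len P_{p+1}\quad\Longrightarrow\quad C\notin K^\circ(\bm y)\ \text{ for all }\bm y\in Y_p .
\end{equation}

Let $C^0$ be $1$ on the arcs inside $D$ that do not belong to $\Theta\cup\{(t,s)\}$, and $0$ on all other arcs. The tours of $Y$ have length $0$, which gives (a). The answers correct for $C^0$ are $P_1,P_2,P_3$. By~\eqref{eq:beat}, the answer $P_p$ rules out $Y_p$, which gives (b). This proves the theorem for problem~(I).

\subsection{Relaxations}

We arrange that the optimal points of the relaxation cross $D$ without a detour, while the optimal tours are forced to make one. The Petersen graph $\Pi$ is a classical source of fractional points that are better than all tours (cf.~\cite{Chv73}). It is $3$-regular, $3$-edge-connected and not Hamiltonian, but it becomes Hamiltonian when any one vertex is deleted.

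Call two of its vertices $o$ and $w$. Let $U$ consist of $D$ and the other eight vertices of $\Pi$, so that $q=13$. Fix a directed Hamiltonian cycle of $\Pi-w$, and obtain $\bm x_p$ from it by replacing $o$ with $P'_p$. These tours share their path from $t$ to $s$, so they are pairwise adjacent by the argument of Section~\ref{sec:five}. Lemma~\ref{lem:blow} gives a clique $Y=Y_1\cup Y_2\cup Y_3$, and~\eqref{eq:beat} holds as before.

Fix two distinct cities $s',t'\in W$. Replace each edge of $\Pi$ by two opposite arcs. Let the arcs entering $o$ end at $s$ and the arcs leaving $o$ start at $t$. In the same way, let the arcs entering $w$ end at $s'$ and the arcs leaving $w$ start at $t'$. Denote the resulting set of $30$ arcs by $\vec\Pi$, and put
\[
c^0_{ij}=
\begin{cases}
0, & \text{if $(i,j)\in\Theta\cup\vec\Pi$ or $i,j\in W$,}\\
1, & \text{if one of $i,j$ lies in $\{a,b,c\}$ and the other in $W$,}\\
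3, & \text{otherwise.}
\end{cases}
\]

The tours of $Y$ have length $2$. A shorter tour uses no arc of length $3$. It enters $D$ once at $s$ and leaves $D$ once at $t$, and its other arcs entering or leaving $D$ are exactly its arcs of length $1$. A tour enters $D$ as often as it leaves, so the length is even, and hence is $0$. The tour then enters each of $D$ and $W$ exactly once. Contracting these two sets gives a Hamiltonian cycle of $\Pi$, which is impossible. This proves (a).

For (b) we use the following observation. Suppose that a nonnegative vector satisfies the equations in~\eqref{eq:LP} and equals $1$ along a path. Then it satisfies the inequality in~\eqref{eq:LP} for every set $S$ that separates two cities of this path. Indeed, some arc of the path enters or leaves $S$, and the total weights entering and leaving $S$ are equal.

Put weight $1/3$ on $\vec\Pi$, and weight $1$ on $P_1$ and on a Hamiltonian path of $W$ from $s'$ to $t'$. This vector satisfies the equations in~\eqref{eq:LP}. It satisfies the inequalities for sets that split $D$ or $W$ by the observation, and for all other sets by $3$-edge-connectivity. So the optimal value of the relaxation for $C^0$ is $0$, whatever the family $\mathcal S$.

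Let $\bm y^*$ be an answer that is correct for $C^0$. It uses only arcs of length $0$. Its values $\lambda_1,\lambda_2,\lambda_3$ on $(s,a),(s,b),(s,c)$ sum to $1$, and the equations at $a,b,c$ give
\[
y^*_{ca}=1-\lambda_1,\quad y^*_{ab}=1-\lambda_2,\quad y^*_{bc}=1-\lambda_3,\qquad
y^*_{ct}=\lambda_1,\quad y^*_{at}=\lambda_2,\quad y^*_{bt}=\lambda_3 .
\]
Thus the part of $\bm y^*$ inside $D$ equals $\lambda_1P_1+\lambda_2P_2+\lambda_3P_3$. Replacing this part by a single path $P_j$ gives a feasible point. The equations are preserved, the sets that split $D$ are covered by the observation, and the other sets are not affected.

Fix $p$ with $\lambda_p>0$. For any input for which $\bm y^*$ is optimal, we have $\sum_k\lambda_k\len P_k\le\len P_j$ for $j=1,2,3$. Hence $P_p$ is a shortest of the three paths. By~\eqref{eq:beat}, the answer $\bm y^*$ rules out $Y_p$. This proves (b), and the theorem for problem~(II).

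\subsection{Reduction}

Let $U=\{1,\dots,12\}$. For $i=1,2,3$, \emph{switch} $i$ consists of the four arcs from $\{4i-3,4i-2\}$ to $\{4i-1,4i\}$. It has two \emph{positions}:
\[
M_i^0=\{(4i-3,4i-1),\ (4i-2,4i)\},\qquad M_i^1=\{(4i-3,4i),\ (4i-2,4i-1)\}.
\]
Put $\sigma_i=M_i^1-M_i^0$. We take the following tours $\bm x_p$, each with a companion tour $\bar{\bm x}_p$:
\[
\begin{aligned}
\bm x_1&=(1,3,5,7,2,4,6,8,9,11,10,12,w), & \bar{\bm x}_1&=(1,4,6,7,2,3,5,8,9,11,10,12,w),\\
\bm x_2&=(1,3,5,8,2,4,6,7,w,9,11,10,12), & \bar{\bm x}_2&=(1,4,6,8,2,3,5,7,w,9,11,10,12),\\
\bm x_3&=(1,4,6,8,5,7,9,11,w,2,3,10,12), & \bar{\bm x}_3&=(1,3,10,11,w,2,4,6,8,5,7,9,12),\\
\bm x_4&=(1,4,5,7,6,8,w,10,11,2,3,9,12), & \bar{\bm x}_4&=(1,3,9,11,2,4,5,7,6,8,w,10,12).
\end{aligned}
\]
The differences $\delta_p=\bar{\bm x}_p-\bm x_p$ are
\begin{equation}
\label{eq:delta}
\delta_1=\sigma_1+\sigma_2,\qquad \delta_2=\sigma_1-\sigma_2,\qquad
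\delta_3=-\sigma_1+\sigma_3,\qquad \delta_4=-\sigma_1-\sigma_3 .
\end{equation}
The predecessors of $w$ are $12,7,11,8$, and its successors are $1,9,2,10$.

Let us check adjacency. The seven arcs of $\bm x_p$ outside the switches form a bijection $\pi_p$:
\[
\begin{array}{c|ccccccc}
 & 3 & 4 & 7 & 8 & 11 & 12 & w\\ \hline
\pi_1 & 5 & 6 & 2 & 9 & 10 & w & 1\\
\pi_2 & 5 & 6 & w & 2 & 10 & 1 & 9\\
\pi_3 & 10 & 6 & 9 & 5 & w & 1 & 2\\
\pi_4 & 9 & 5 & 6 & w & 2 & 1 & 10
\end{array}
\]
Each quotient has exactly one nontrivial cycle:
\[
\begin{aligned}
\pi_1^{-1}\pi_2&=(7\ 12\ w\ 8), & \pi_2^{-1}\pi_3&=(3\ 11\ 7\ w\ 8),\\
\pi_1^{-1}\pi_3&=(3\ 11\ 12\ w\ 7\ 8), & \pi_2^{-1}\pi_4&=(3\ w\ 11\ 8\ 7\ 4),\\
\pi_1^{-1}\pi_4&=(3\ 8\ 12\ w\ 11\ 7\ 4),\qquad & \pi_3^{-1}\pi_4&=(3\ 7\ 4\ 8\ 11\ w).
\end{aligned}
\]
Therefore a tour made of arcs of $\bm x_p$ and $\bm x_{p'}$ contains all of $\pi_p$ or all of $\pi_{p'}$, together with one position of each switch.

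The only tours that consist of $\pi_p$ and three switch positions are $\bm x_p$ and $\bar{\bm x}_p$. Indeed, changing in $\bm x_p$ the switch that does not occur in $\delta_p$ creates a circuit on two cities: on $\{10,11\}$ for $p=1,2$, on $\{5,8\}$ for $p=3$, and on $\{6,7\}$ for $p=4$. Changing exactly one of the other two switches splits the tour into two circuits.

Now consider a convex combination of tours equal to $(\bm x_p+\bm x_{p'})/2$, where $p\ne p'$. It gives total weight $1/2$ to $\bm x_p,\bar{\bm x}_p$ and total weight $1/2$ to $\bm x_{p'},\bar{\bm x}_{p'}$. If $\alpha$ and $\beta$ are the weights of the two companions, then $\alpha\delta_p+\beta\delta_{p'}=0$. No two of the vectors~\eqref{eq:delta} are parallel, so $\alpha=\beta=0$. Thus the tours $\bm x_p$ are pairwise adjacent, and Lemma~\ref{lem:blow} gives a clique $Y=Y_1\cup\dots\cup Y_4$. For $\bm y\in Y_p$ the vector $\bm y+\delta_p$ is also a tour.

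Define $C^0$ as follows. In switch $i$, the two arcs into $4i-1$ have length $0$ and the two arcs into $4i$ have length $1$. Every other arc that leaves one of $1,2,5,6,9,10$ or enters one of $3,4,7,8,11,12$ has length $10$. The remaining arcs have length $0$. Every tour pays at least $1$ for entering each of $4,8,12$, and the tours of $Y$ have length $3$. This gives (a).

All row minima of $C^0$ are $0$. In rows $4i-3$ and $4i-2$ the minimum is attained only in column $4i-1$. In column $4i$ the minimum is attained only in these two rows. So an answer correct for $C^0$ marks column $4i-1$ in both rows, and then marks one of the two rows in column $4i$. If it marks row $4i-3$, then every input for which it is correct satisfies
\[
c_{4i-3,\,4i}-c_{4i-3,\,4i-1}\le c_{4i-2,\,4i}-c_{4i-2,\,4i-1},
\]
that is, $\langle\sigma_i,C\rangle\le0$. If it marks row $4i-2$, we get $\langle\sigma_i,C\rangle\ge0$. By~\eqref{eq:delta}, each of the eight choices of these three inequalities implies $\langle\delta_p,C\rangle\le0$ for some $p$. The answer then rules out $Y_p$. This gives (b) and completes the proof of Theorem~\ref{thm:main}. \qed

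\subsection{Consequences}

Substituting the values of $h$ from Section~\ref{sec:aux}, we obtain the following.

\begin{corollary}
For $n\ge18$, the pruned trees of lexicographic exhaustive search, of the Bellman--Held--Karp algorithm as described in Section~\ref{sec:aux}, and of the algorithm of Little et al.\ have nodes of defect at least
\[
\frac{\omega_n}{80\,n^{7}},\qquad \frac{\omega_n}{16\,n^{10}},\qquad \frac{\omega_n}{32\,n^{16}},
\]
respectively. The pruned tree of any algorithm that solves the assignment or the subtour relaxation in polynomially many comparisons has a node of defect at least $\omega_n/n^{O(1)}$. For large $n$, none of these trees is of direct type.
\end{corollary}

Since no defect exceeds $\omega_n/2$, these bounds are optimal up to the polynomial factors.

The number five cannot be lowered in the first assertion of Theorem~\ref{thm:main}. The analogue of (I) for four cities is solved by one comparison, and the root of any tree has defect at most $1$. To see this, let $\bm x\in R_\nu^+$ and $\bm y\in R_\nu^-$ be adjacent, where $\nu$ is the root and $B$ is its vector. By~\eqref{eq:live}, the cones $K(\bm x)$ and $K(\bm y)$ lie on opposite sides of the hyperplane $\langle B,C\rangle=0$. Their intersection spans the hyperplane $\langle\bm x-\bm y,C\rangle=0$, so $\bm x-\bm y$ is parallel to $B$. A line contains at most two $0/1$ vectors, so each of $\bm x,\bm y$ determines the other.

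\section{The Bellman--Held--Karp algorithm is not ``direct''}
\label{sec:quoted}

Theorem~\ref{thm:main} does not apply to Definition~\ref{def:quoted}. For dynamic programming, however, the same three paths settle the question.

\begin{theorem}
For $n\ge7$, the pruned tree of the Bellman--Held--Karp algorithm, with any order of evaluation allowed in Section~\ref{sec:aux}, violates condition \textup{(**)}.
\end{theorem}
\begin{proof}
Let $(D,t)$ be the first state with five cities. Write $D=\{s,a,b,c,t\}$ with $s=1$, and take $P_1,P_2,P_3$ and $\Theta$ from Section~\ref{sec:five}. Fix a path $L$ through all the other cities, from $s'$ to $t'$. Since $n\ge7$, we have $s'\ne t'$. Let $C^0$ be $0$ on $\Theta$, on $L$, on $(t,s)$, on the arcs from $a,b,c$ to $s'$, and on the arcs from $t'$ to $a,b,c$. Give the remaining arcs distinct powers of two as lengths.

Every comparison before the state $(D,t)$ is between two arc-disjoint paths $s\,i\,j\,k$ and $s\,j\,i\,k$. At least one of the arcs $(i,j)$, $(j,i)$ has nonzero length, so $C^0$ produces no tie there. Hence all inputs close to $C^0$ reach the same node at the start of the state $(D,t)$, and the three candidates at this node are $P_1,P_2,P_3$. After renaming $a,b,c$ cyclically, we may assume that $P_1$ and $P_2$ are compared first. The outcome $\len P_1<\len P_2$ leads to a node $\nu$ that compares $P_1$ with $P_3$. Let $d$ be its arc for $\len P_1<\len P_3$.

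Exactly six tours have length $0$ for $C^0$. They arise from the paths $P_p$ by inserting $L$ into one of the two middle arcs and adding $(t,s)$. For a small $\varepsilon>0$, change the lengths of $(s,a),(s,b),(s,c)$ to the entries of $\varepsilon\ell$, and those of $(a,s'),(b,s'),(c,s')$ to the entries of $\varepsilon\mu$. The optimal tours are still among these six. The table gives their lengths, divided by $\varepsilon$, for three choices of $\ell$ and $\mu$.
\[
\begin{array}{cc|cccccc}
\ell & \mu & saLbct & sabLct & sbLcat & sbcLat & scLabt & scaLbt\\ \hline
(0,1,2) & (3,3,0) & 3 & 3 & 4 & \mathbf 1 & 2 & 5\\
(2,0,1) & (3,3,0) & 5 & 5 & 3 & \mathbf 0 & 1 & 4\\
(2,0,1) & (0,3,1) & 2 & 5 & 3 & \mathbf 1 & 2 & \mathbf 1
\end{array}
\]
Put $\bm x=sbcLat$ and $\bm y=scaLbt$, and note that $\len P_p=\varepsilon\ell_p$.

By the first row and~\eqref{eq:live}, some chain through $d$ ends at a leaf carrying $\bm x$. By the second row, $K(\bm x)\cap\{C\mid\len P_3\le\len P_1\}$ has interior points. By the third row, $\bm x$ and $\bm y$ are adjacent. The arc $d$ excludes $\bm y$, because $saLbct$ is shorter than $\bm y$ whenever $\len P_1<\len P_3$.

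Condition (**) therefore requires a leaf carrying $\bm x$ in the other branch at $\nu$. But every input of that branch satisfies $\len P_3<\len P_1<\len P_2$, and for such an input $scLabt$ is shorter than $\bm x$. So there is no such leaf.
\end{proof}

\end{document}
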